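# Variance-Reduced $(\varepsilon,\delta)$-Unlearning without the Exact Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variance-Reduced Unlearning algorithm (VRU) of Van Waerebeke et al. (2026) removes a fraction $r$ of the training distribution from a $d$-dimensional strongly convex model at about $dr^2$ times the cost of retraining. It starts from the exact minimizer of the training risk, which stochastic optimizers do not return. We ask how long, and with which optimizer, a model must have been trained for this saving to exist.

The answer is a threshold on the *overtraining factor*, the ratio of the training time to the time needed to reach the target accuracy. Above the threshold, VRU keeps its rate. Below it, every certified algorithm costs as much as retraining. For the last iterate of SGD, the threshold is $d$. For the best training algorithm it is $1+dr$, and it falls to $1$ if the unlearner is told which training draws came from the forget set. A single one-pass algorithm attains the last two values. All three thresholds are tight up to logarithms for a fixed condition number and privacy budget. Two models of comparable accuracy can therefore differ in unlearning cost by a factor of about $1/(dr^2)$.

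## 1. Introduction

Certified unlearning turns a trained model into one that is statistically indistinguishable from a model trained without the *forget set* (Ginart et al., 2019). It is useful only if it is cheaper than retraining on the *retain set*. For $\mu$-strongly convex, $L$-Lipschitz losses, retraining to excess risk $e$ takes $\Theta(e_0/e)$ stochastic gradients, where $e_0=L^2/\mu$. At high accuracy, first-order methods that ignore the forget set do no better (Van Waerebeke et al., 2025).

VRU overcomes this barrier for smooth losses. At the exact optimum, the retain and forget gradients cancel, so a few forget gradients can replace many retain gradients. Up to conditioning, privacy and logarithmic factors, the cost becomes $dr^2e_0/e$.

A model trained on $N$ stochastic gradients, however, has excess risk of order $e_0/N$, and one would like to keep that accuracy after unlearning. The training error is then as large as the target error, and it depends on the forget set. Hiding it with Gaussian noise multiplies it by $d$. The authors of VRU list the exact optimum among the limitations of their analysis, and report that their experiments suggest robustness to an inexact start. We determine when this robustness holds. It depends on the optimizer, and not only on the accuracy reached.

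**Contributions.** We find the overtraining factor $Ne/e_0$ at which unlearning becomes cheaper than retraining.

| Training algorithm | Origin of training draws unknown | Origin known |
|---|---|---|
| SGD, last iterate | $d$ | $d$ |
| Best possible | $1+dr$ | $1$ |

In particular, we:

- Show that VRU transfers the *residual gradient* of its starting point to the retain problem, and give a one-pass training algorithm whose residual is almost independent of the forget set.
- Prove that no training algorithm, whatever it stores, improves on the second row.
- Prove that a model trained by SGD needs the full factor $d$, even for small $r$ and against every unlearning algorithm.

## 2. Related Works

*Many certified methods start from an exact minimizer.* This includes Newton updates (Guo et al., 2020; Sekhari et al., 2021), the recent second-order method of Doikov and Koloskova (2026), and the two papers of Van Waerebeke et al. (2025, 2026), which are closest to ours. Xie et al. (2026) use a similar estimating equation to VRU, starting from an exact empirical minimizer. They obtain minimax rates for least squares, without a certificate. Regehr et al. (2026) study the statistical cost of unlearning when the whole dataset is available.

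*Inexact models are usually handled through their distance to the optimum.* Neel et al. (2021) and Allouah et al. (2025) bound this distance and hide all of it with noise. Applied to VRU, this approach gives the overtraining factor $d$ (Proposition 4.2). Other methods inject noise during training or store its trajectory (Ullah et al., 2021; Chien et al., 2024). Mu and Klabjan (2025) certify SGD by coupling runs with and without the forget set. We know of no earlier lower bound on the training time that fast unlearning requires.

*Several of our tools are classical.* Our training algorithm is SGD followed by one epoch of streaming SVRG (Johnson and Zhang, 2013; Frostig et al., 2015). Reasoning about residual gradients comes from objective perturbation (Chaudhuri et al., 2011) and Guo et al. (2020). The lower bounds adapt Assouad's hypercube method (see Tsybakov, 2009). A related dimension factor appears in replicable mean estimation (Hopkins et al., 2024).

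## 3. Problem Statement

Let $\mathcal D_r$ and $\mathcal D_f$ be the retain and forget distributions, and let $\mathcal D=(1-r)\mathcal D_r+r\mathcal D_f$ with $0<r\le1/2$. For a loss $\ell(\theta,\xi)$ with $\theta\in\mathbb R^d$, write $\mathcal L,\mathcal L_r,\mathcal L_f$ for the three risks. Let $\theta^*$ and $\theta_r^*$ minimize $\mathcal L$ and $\mathcal L_r$.

**Assumption 3.1 (Loss regularity).** Each $\ell(\cdot,\xi)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$. A known closed ball $\Theta$, centered at $0$, contains $\theta^*$ and $\theta_r^*$, and $\|\nabla\ell(\theta,\xi)\|\le L$ on $\Theta$.

These are the conditions used for VRU, with the Lipschitz bound restricted to a ball so that the minimizers are stationary points.

**Pipelines.** A *training algorithm* receives $N$ independent draws from $\mathcal D$ and stores a state. An *unlearning algorithm* receives this state and $T$ independent draws from each of $\mathcal D_r$ and $\mathcal D_f$, and returns a model $\tilde\theta$. We call the pair a *pipeline*. The loss and all numerical parameters are public.

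In the *unlabelled* setting nothing else is available. This describes, for example, the removal of a source whose contribution to the training stream was not tracked. In the *labelled* setting, the unlearner also receives the positions and values of the training draws that came from $\mathcal D_f$.

Our lower bounds allow unlimited computation on the draws. Our algorithms use $O(N)$ gradients for training and $O(T)$ for unlearning.

**Definition 3.2.** Two laws $P,Q$ are $(\varepsilon,\delta)$-close if, for every event $S$,
$$P(S)\le \exp(\varepsilon)Q(S)+\delta\quad\text{and}\quad Q(S)\le\exp(\varepsilon)P(S)+\delta .$$
A pipeline is *certified* if the law of $\tilde\theta$ is $(\varepsilon,\delta)$-close to a reference law that does not depend on $\mathcal D_f$. It is *$e$-accurate* if $\mathbb E[\mathcal L_r(\tilde\theta)-\mathcal L_r(\theta_r^*)]\le e$. Both properties must hold on all instances satisfying Assumption 3.1. Probabilities include the randomness of training.

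**Notation.** Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/30$. We set
$$\rho=\frac r{1-r},\qquad \kappa=\frac\beta\mu,\qquad \kappa_{\varepsilon,\delta}=\frac{\sqrt{2\log(2.5/\delta)}}\varepsilon,\qquad \iota=\log\frac N\delta .$$
The letters $c,C$ denote positive universal constants, which may change between occurrences. *PSGD on $K$* is the iteration $\theta_t=\operatorname{proj}_K(\theta_{t-1}-g_t/(\mu t))$ for $t\ge1$, where $g_t$ is a stochastic gradient computed from fresh draws. It returns its last iterate. *SGD* means PSGD on $\Theta$, started at $0$, with $g_t=\nabla\ell(\theta_{t-1},\xi_t)$ and $\xi_t\sim\mathcal D$.

## 4. Main Results

Section 4.1 presents the algorithms and Section 4.2 their guarantee. Section 4.3 shows that no pipeline does better, and Section 4.4 that SGD does worse. Complete proofs are in Appendix A.

### 4.1 Introducing Polished SGD

Anchored at an arbitrary model $\hat\theta$, the VRU estimator is
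$$\nabla\ell(\theta,\xi^r)-\nabla\ell(\hat\theta,\xi^r)-\rho\nabla\ell(\hat\theta,\xi^f).$$
Its mean is $\nabla\mathcal L_r(\theta)-\nabla\mathcal L(\hat\theta)/(1-r)$. Hence VRU converges to the solution of
$$\nabla\mathcal L_r(\theta)=\frac{\nabla\mathcal L(\hat\theta)}{1-r}.\tag{1}$$

The starting point enters (1) only through its residual gradient $\nabla\mathcal L(\hat\theta)$. For certification, the residual need not be small. It is enough that its law barely depends on $\mathcal D_f$.

Algorithm 1 makes the residual nearly equal to a plain average of centered sample gradients. Forget draws contribute only a fraction $r$ of the terms in this average.

> **Algorithm 1: Polished SGD** (with $N=3n$)
> 1. Run $n$ steps of SGD, and call the result $y$.
> 2. Draw a *batch* $\xi_1,\dots,\xi_n\sim\mathcal D$ and set $g=\frac1n\sum_i\nabla\ell(y,\xi_i)$.
> 3. From $y$, run $n$ steps of PSGD on $B(y,\|g\|/\mu)$ with the estimator $\nabla\ell(\theta,\xi)-\nabla\ell(y,\xi)+g$, where $\xi\sim\mathcal D$.
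> 4. Store the resulting model $\hat\theta$ and nothing else.

> **Algorithm 2: VRU from $\hat\theta$** (with sensitivity parameter $\Delta$)
> 1. *Unlabelled:* set $\hat\rho=\rho$ and $\hat{\mathcal D}_f=\mathcal D_f$. *Labelled:* let $I_f$ index the batch draws that came from $\mathcal D_f$. Set $\hat\rho=|I_f|/((1-r)n)$, and let $\hat{\mathcal D}_f$ be uniform on these draws.
> 2. From $\hat\theta$, run $T$ steps of PSGD on $B(\hat\theta,2\hat\rho L/\mu)$ with the estimator $\nabla\ell(\theta,\xi^r)-\nabla\ell(\hat\theta,\xi^r)-\hat\rho\nabla\ell(\hat\theta,\xi^f)$, where $\xi^r\sim\mathcal D_r$ and $\xi^f\sim\hat{\mathcal D}_f$. If $\hat\rho=0$, set $\theta_T=\hat\theta$.
> 3. Return $\tilde\theta=\theta_T+\kappa_{\varepsilon,\delta}\Delta Z$, where $Z\sim\mathcal N(0,I_d)$.

Algorithm 1 makes one pass, uses $O(d)$ memory, and does not need to know $r$.

### 4.2 Convergence Speed of VRU from a Trained Model

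**Theorem 4.1.** Let $\chi=1$ in the unlabelled setting and $\chi=0$ in the labelled one. Suppose that $N\ge C\iota\max\{\kappa^4,1/r\}$ and $4\le T\le N$. Set
$$\Delta^2=C\iota\,\frac{L^2}{\mu^2}\left(\frac{\chi r}{N}+\frac{\kappa^2r^2}{T}+\frac{\kappa^6\iota}{N^2}\right).$$
Then Algorithms 1 and 2 form a certified pipeline, and
$$\mathbb E[\mathcal L_r(\tilde\theta)-\mathcal L_r(\theta_r^*)]\le\frac{6e_0}{N}+Cd\,\kappa_{\varepsilon,\delta}^2\,\iota\,e_0\left(\frac{\chi\kappa r}{N}+\frac{\kappa^3r^2}{T}+\frac{\kappa^7\iota}{N^2}\right).$$

**Proof sketch.** We split the residual gradient into a retain part and a forget part. The retain part has size $1/\sqrt N$, but it can be coupled with its counterpart in retraining, so it needs no hiding. The forget part has size $\sqrt{r/N}$. The Gaussian noise hides it in the unlabelled setting, and Algorithm 2 cancels it in the labelled one.

The term in $1/T$ is the rate of VRU from the exact optimum. The leading training error $6e_0/N$ carries no factor $d$. For comparison, hiding the entire training error gives the following bound.

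**Proposition 4.2.** Suppose that $4\le T\le N$. Train with $N$ steps of SGD, and run the unlabelled Algorithm 2 with $\Delta^2=C\iota\kappa^2(L/\mu)^2(1/N+r^2/T)$. This pipeline is certified, with expected excess risk at most
$$Cd\,\kappa_{\varepsilon,\delta}^2\,\iota\,\kappa^3e_0\left(\frac1N+\frac{r^2}T\right).$$

### 4.3 No Training Algorithm Does Better

**Theorem 4.3.** Let $e\le ce_0/d$. Every certified, $e$-accurate pipeline satisfies the following.

1. In the unlabelled setting, either $N\ge c(1+dr)e_0/e$ or $T\ge ce_0/e$.
2. In the labelled setting, $N+T\ge ce_0/e$.
3. In the unlabelled setting, if also $e\le cdr^2e_0$, then $T\ge c\min\{1,dr^2\}e_0/e$, whatever the value of $N$.

**Proof sketch.** We fix a retain distribution and consider $d$ possible requests. Request $j$ adds noise to the training stream in coordinate $j$, so the unlearned model must err in that coordinate. All requests share one reference law, which must therefore err in every coordinate. Indistinguishability transfers all $d$ errors back to each request.

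The theorem holds even if training stores all of its draws.

### 4.4 SGD Does Worse

**Theorem 4.4.** Let $d\ge2$, $\kappa\ge2$ and $e\le cr^2e_0$. Suppose that the stored state is the last iterate of $N$ steps of SGD. Even in the labelled setting, every certified, $e$-accurate pipeline satisfies
$$N\ge c\,d\,e_0/e\qquad\text{or}\qquad T\ge c\,e_0/e .$$

**Proof sketch.** SGD averages its draws with weights that depend on the curvature. We build a loss for which request $j$ moves the optimum into a region where the curvature couples coordinate $j$ with a noisy coordinate $0$. The noise of coordinate $0$ then enters two directions with different weights, and no post-processing can cancel it. Each request thus leaves an error of variance $1/N$ in its own coordinate, and these errors add up as in Theorem 4.3.

Together, these results give the table in the introduction.

**Corollary 4.5 (Overtraining thresholds).** Let $d\ge2$, $\kappa\ge2$, $dr^2\le1$ and $e\le cr^2e_0$. Define
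$$\Omega=\begin{cases}d&\text{if training is SGD, in either setting},\\ 1+dr&\text{if training is unrestricted and unlabelled},\\ 1&\text{if training is unrestricted and labelled}.\end{cases}$$
There is a factor $\Gamma$, polynomial in $\kappa$, $1/\varepsilon$ and $\iota$, with the following properties.

- If $N\ge\Gamma\Omega e_0/e$, some certified, $e$-accurate pipeline has $T=\lceil\Gamma dr^2e_0/e\rceil$. In the unlabelled setting, this is optimal up to $O(\Gamma)$.
- If $N\le c\,\Omega e_0/e$, every certified, $e$-accurate pipeline has $T\ge ce_0/e$.

The second bound matches retraining, since averaged SGD reaches excess risk $e$ in $O(e_0/e)$ steps (Lacoste-Julien et al., 2012).

### 4.5 Discussion

Consider the target $e=7e_0/N$, which asks unlearning to preserve the order of accuracy that training achieved. Fix $\kappa,\varepsilon,\delta$, take $N$ large, and ignore logarithms.

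The exact-optimum rate predicts a saving for all $r\ll1/\sqrt d$. With labels, polished SGD realizes this prediction. Without labels, the saving ends abruptly at $r\approx1/d$. Just below that value unlearning costs about $N/d$, and just above it costs a constant fraction of $N$. With SGD in large dimension, there is no saving for any $r\ge C/\sqrt N$.

Yet SGD and polished SGD both have excess risk $O(e_0/N)$ on the training distribution. Thus no analysis that uses only the accuracy of the starting point can remove the factor $d$ from Proposition 4.2.

The proofs of Theorem 4.3(1) and (3) use retain and forget distributions with overlapping supports. Overlap is needed for a bound that covers all training algorithms: if the origin of a draw can be recognized from its value, storing the draws recovers the labels.

## 5. Conclusion

The $r^2$ saving of VRU does not require the exact optimum, but it does require a suitably trained model. One polishing epoch lowers the necessary overtraining from $d$ to $1+dr$, or to $1$ with labels, and these values are optimal.

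We have not optimized the dependence on $\kappa$ or on the privacy budget, and we report no experiments. Theorem 4.4 concerns the last iterate with step size $1/(\mu t)$, the schedule used in VRU. Whether some other schedule or averaging rule can replace polishing for all smooth losses remains open.

## A. Proofs of the Main Results

Replacing $\ell(\theta,\xi)$ by $(\mu/L^2)\ell(L\theta/\mu,\xi)$ reduces every statement to $L=\mu=e_0=1$ and $\beta=\kappa$. Strong convexity then gives
$$\operatorname{diam}\Theta\le2,\qquad \|\theta^*-\theta_r^*\|\le\|\nabla\mathcal L_r(\theta^*)\|\le\rho\le2r .$$
It also implies that $\Psi=(\nabla\mathcal L_r)^{-1}$ is defined on $\mathbb R^d$ and is $1$-Lipschitz.

### A.1 Standard Facts

**(F1) PSGD** (Rakhlin et al., 2012, Proposition 1). Let $f$ be $1$-strongly convex on a closed convex set $K$, with unbiased stochastic gradients of norm at most $G$. Let $n\ge4$ and $p<1/3$. With probability at least $1-p$, the output of $n$ steps is within $CG\sqrt{\log(\log(n)/p)/n}$ of the minimizer of $f$ on $K$.

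**(F2) Bernstein's inequality for vectors** (Pinelis, 1994). Let $X_1,\dots,X_n$ be i.i.d., with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le v$. With probability at least $1-p$,
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le C\sqrt{\frac{v\log(2/p)}n}+\frac{Cb\log(2/p)}n .$$

**(F3) Gaussian mechanism** (Dwork and Roth, 2014, Theorem A.1). If $\|x-x'\|\le\Delta$, the laws of $x+\kappa_{\varepsilon,\delta}\Delta Z$ and $x'+\kappa_{\varepsilon,\delta}\Delta Z$ are $(\varepsilon,\delta/2)$-close. Suppose instead that $x,x'$ are random, independent of $Z$, and that $\mathbb P(\|x-x'\|>\Delta)\le\delta/2$. Conditioning on $(x,x')$ shows that the two laws are $(\varepsilon,\delta)$-close.

**(F4) Hellinger distance** (Tsybakov, 2009, Section 2.4). Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}\le H$, and $H^2$ is subadditive over product measures.

### A.2 Upper Bounds

Set $p=\delta/(40N^2)$. The logarithms in (F1) and (F2) are then at most $C\iota$ for all run lengths up to $N$. The following lemma is the convergence argument of VRU, stated for an arbitrary anchor.

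**Lemma A.1.** Fix a point $y$, a data distribution $P$ with risk $\mathcal L_P$, and a random vector $v$ with $\|v\|\le b$. From $y$, run $m$ steps of PSGD on $B(y,b)$, where $4\le m\le N$. Use the estimator $\nabla\ell(\theta,\xi)-\nabla\ell(y,\xi)+v$, with fresh copies of $\xi\sim P$ and of $v$. With probability at least $1-p$, the output is within $C\kappa b\sqrt{\iota/m}$ of the point $y^+$ defined by
$$\nabla\mathcal L_P(y^+)=\nabla\mathcal L_P(y)-\mathbb Ev .$$

*Proof.* The estimator is unbiased for the gradient of $\mathcal L_P(\theta)-\langle\nabla\mathcal L_P(y)-\mathbb Ev,\theta\rangle$. This function is $1$-strongly convex, is minimized at $y^+$, and has gradient $\mathbb Ev$ at $y$. Hence $y^+\in B(y,b)$. On this ball, the estimator has norm at most $(\kappa+1)b$. Apply (F1). ∎

**Proof of Theorem 4.1.** Put $a=\sqrt{\iota/N}$. The assumption on $N$ gives $a^2\le r$ and makes $\kappa^2a$ smaller than any prescribed constant. Partition the batch indices into $I_r$ and $I_f$ according to their origin. Define
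$$A(\theta)=(1-r)\nabla\mathcal L_r(\theta)-\frac1n\sum_{i\in I_r}\nabla\ell(\theta,\xi_i),\qquad B(\theta)=r\nabla\mathcal L_f(\theta)-\frac1n\sum_{i\in I_f}\nabla\ell(\theta,\xi_i).$$
Then $\nabla\mathcal L(y)-g=A(y)+B(y)$.

*Step 1: the batch.* The batch is independent of $y\in\Theta$. By (F1), and by (F2) conditionally on $y$, each of the following fails with probability at most $p$:
$$\|y-\theta^*\|\le Ca,\qquad\|A(y)+B(y)\|\le Ca,\qquad |I_f|/n\le Cr,$$
$$\|B(y)\|\le C\sqrt r\,a,\qquad \|A(y)-A(\theta_r^*)\|\le C\kappa a\|y-\theta_r^*\|.\tag{2}$$
For $B(y)$, the summands $\mathbf 1_{i\in I_f}\nabla\ell(y,\xi_i)$ have norm at most $1$ and second moment at most $r$, and we used $a^2\le r$. The same reasoning bounds $|I_f|/n$. For the last inequality, smoothness bounds each summand by $\kappa\|y-\theta_r^*\|$.

Assume that all five inequalities hold. Then $\|y-\theta_r^*\|\le C(r+a)$ and $\|g\|\le C\kappa a$.

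*Step 2: polishing.* Apply Lemma A.1 with $P=\mathcal D$ and $v=g$. Except with probability $p$, we have $\|\hat\theta-y^+\|\le C\kappa^2a^2$, where $\nabla\mathcal L(y^+)=A(y)+B(y)$. Smoothness gives
$$\|\nabla\mathcal L(\hat\theta)-A(y)-B(y)\|\le C\kappa^3a^2.\tag{3}$$
Strong convexity gives $\|y^+-\theta^*\|\le Ca$. Therefore $\|\hat\theta-\theta^*\|\le Ca\le1/\kappa$. In particular, $\|\hat\theta-y\|\le Ca$, and $\|\nabla\ell(\hat\theta,\xi)\|\le2$ for all $\xi$.

*Step 3: unlearning.* Condition on training. Apply Lemma A.1 with $P=\mathcal D_r$, $v=-\hat\rho\nabla\ell(\hat\theta,\xi^f)$ and $b=2\hat\rho\le Cr$. Except with probability $p$,
$$\|\theta_T-\Psi(w)\|\le C\kappa r\sqrt{\iota/T},\qquad\text{where } w=\nabla\mathcal L_r(\hat\theta)-\mathbb Ev .$$
By the definitions of $\hat\rho$ and $\hat{\mathcal D}_f$,
$$(1-r)w=\begin{cases}\nabla\mathcal L(\hat\theta)&\text{(unlabelled)},\\ \nabla\mathcal L(\hat\theta)-B(\hat\theta)&\text{(labelled)}.\end{cases}$$

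*Step 4: a target that does not involve $\mathcal D_f$.* Define
$$w^\circ=\frac{A(\theta_r^*)}{1-r}=-\frac1{(1-r)n}\sum_{i\in I_r}\nabla\ell(\theta_r^*,\xi_i).$$
The map $B$ is $\kappa(r+|I_f|/n)$-Lipschitz, so $\|B(y)-B(\hat\theta)\|\le C\kappa ra$. Combining this with (2) and (3) gives, in both settings,
$$\|w-w^\circ\|\le C\left(\chi\sqrt r\,a+\kappa ra+\kappa^3a^2\right).$$
Recall that $\Psi$ is $1$-Lipschitz and that $a\le\sqrt{\iota/T}$. With a large enough constant in $\Delta$, we obtain
$$\mathbb P\big(\|\theta_T-\Psi(w^\circ)\|>\Delta/2\big)\le7p\le\frac{\delta}{4N^2}.\tag{4}$$

*Step 5: the certificate.* As the reference, run the same pipeline with $\mathcal D_f$ replaced by $\mathcal D_r$. This algorithm uses only retain data. Couple the two runs so that they share $I_r$ and the batch draws $(\xi_i)_{i\in I_r}$. They then share $w^\circ$. Applying (4) to both runs shows that their iterates $\theta_T$ are within $\Delta$ of each other, except with probability at most $\delta/2$. Fact (F3) gives the certificate.

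*Step 6: the risk.* Since $\nabla\mathcal L_r(\theta_r^*)=0$, the vector $w^\circ$ is a sum of independent centered terms. Hence
$$\mathbb E\|w^\circ\|^2\le\frac1{(1-r)n}\le\frac6N .$$
By strong convexity, $\Psi(w^\circ)$ has excess risk at most $\|w^\circ\|^2/2$. Outside the event in (4), smoothness gives
$$\mathcal L_r(\theta_T)-\mathcal L_r(\theta_r^*)\le\tfrac12\|w^\circ\|^2+\|w^\circ\|\Delta+\tfrac\kappa2\Delta^2\le\|w^\circ\|^2+\kappa\Delta^2.$$
The projections always ensure that $\|\hat\theta-y\|\le1$ and $\|\theta_T-\hat\theta\|\le4$. So $\|\theta_T-\theta_r^*\|\le7$, and the event in (4) contributes at most $C\kappa/N^2\le C\kappa\Delta^2$. The centered Gaussian noise adds at most $\kappa d\kappa_{\varepsilon,\delta}^2\Delta^2/2$. Summing these terms proves the theorem. ∎

Since $\mathbb E\|A(y)+B(y)\|^2\le1/n$, the same argument applied to (3) bounds the expected excess risk of $\hat\theta$ on $\mathcal D$ by $3/N+C\kappa^6\iota^2/N^2$.

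**Proof of Proposition 4.2.** Here $\hat\theta\in\Theta$, so all sample gradients at $\hat\theta$ have norm at most $1$. By (F1), except with probability $p$, the vector $w=\nabla\mathcal L(\hat\theta)/(1-r)$ has norm at most $C\kappa\sqrt{\iota/N}$. Step 3 above then yields (4) with $w^\circ=0$. Steps 5 and 6 apply with this choice. ∎

### A.3 From One Request to All Requests

Let $\mathbf u_i$ denote the coordinate vectors. For $\omega\in\{\pm1\}^k$, write $\omega^{(j)}$ for $\omega$ with its $j$-th sign reversed. The unlearner's *view* is everything that it receives.

**Lemma A.2.** Let $s=11\sqrt{e/k}$. Consider instances $(\mathcal D_r^\omega,\mathcal D_f^{\omega,j})$ with a common loss, indexed by $\omega\in\{\pm1\}^k$ and $1\le j\le k$. Suppose that:

- the retain minimizer has $j$-th coordinate $s\omega_j$, for each $1\le j\le k$;
- for all $\omega$ and $j$, the views in instances $(\omega,j)$ and $(\omega^{(j)},j)$ are within total variation $1/2$.

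Then a certified pipeline cannot be $e$-accurate.

*Proof.* Let $P_{\omega,j}$ be the output law, and let $S_{\omega,j}=\{\theta:\omega_j\theta_j\le0\}$. The sets $S_{\omega,j}$ and $S_{\omega^{(j)},j}$ cover $\mathbb R^d$. The total variation bound therefore gives
$$P_{\omega,j}(S_{\omega,j})+P_{\omega^{(j)},j}(S_{\omega^{(j)},j})\ge\tfrac12 .$$
For uniform $\omega$, it follows that $\mathbb E_\omega P_{\omega,j}(S_{\omega,j})\ge1/4$.

The laws $P_{\omega,j}$ and $P_{\omega,1}$ are close to the same reference law. Hence, for every event $S$,
$$P_{\omega,j}(S)\le\exp(2)P_{\omega,1}(S)+(1+\exp(1))\delta\le\exp(2)P_{\omega,1}(S)+\tfrac18 .$$
Thus $\mathbb E_\omega P_{\omega,1}(S_{\omega,j})\ge1/60$ for every $j$.

By strong convexity, the excess risk of $\theta$ is at least $\frac{s^2}2\sum_j\mathbf 1\{\theta\in S_{\omega,j}\}$. Its expectation under $P_{\omega,1}$, averaged over $\omega$, is at least $ks^2/120>e$. ∎

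### A.4 Proof of Theorem 4.3

Take $k=d$, $\ell(\theta,\xi)=\frac12\|\theta-\xi\|^2$ and $\Theta=B(0,1/2)$. The data take the values $\sigma\mathbf u_i/2$, where $\sigma=\pm1$ and $1\le i\le d$. Assumption 3.1 holds, and each minimizer is the mean of its distribution. Define
$$\mathcal D_r^\omega(\sigma\mathbf u_i/2)=\frac1{2d}+\sigma\omega_is .$$
This is a distribution because $e\le c/d$ implies $s\le1/(2d)$. Its mean is $s\omega$.

Suppose that two distributions differ only by exchanging the masses $m+h$ and $m-h$ of two atoms. Then
$$H^2=2\big(\sqrt{m+h}-\sqrt{m-h}\big)^2\le4h^2/m.\tag{5}$$
When $\omega_j$ is reversed, one retain draw therefore contributes at most $8ds^2=968e$ to $H^2$.

*Part 1.* Let $\mathcal D_f^{\omega,j}$ be uniform on $\{\pm\mathbf u_j/2\}$. Forget draws do not depend on $\omega$. For a mixture draw, (5) applies with $h\le s$ and
$$m=\frac{1-r}{2d}+\frac r2\ge\frac{1+dr}{4d}.$$
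The view is a randomized function of the training and unlearning draws. By (F4), the squared total variation between the two views is at most
$$\frac{1936\,Ne}{1+dr}+968\,Te .$$
If $N<c(1+dr)/e$ and $T<c/e$, this is at most $1/4$, and Lemma A.2 applies.

*Part 2.* Use the same instances, and reveal the origin of every training draw. Each training draw now contributes at most $968e$, so the bound becomes $968(N+T)e$. Lemma A.2 applies if $N+T<c/e$.

*Part 3.* Define instead
$$\mathcal D_f^{\omega,j}(\sigma\mathbf u_j/2)=\frac12-\frac{\sigma\omega_js}\rho .$$
This is a distribution because $e\le cdr^2$ implies $s\le\rho/2$. Since $r/\rho=1-r$, the mixture does not depend on $\omega_j$. Training draws therefore contribute nothing to $H^2$. By (5), each forget draw contributes at most $8s^2/\rho^2$. The squared total variation is at most
$$968\,Te\left(1+\frac1{dr^2}\right).$$
Lemma A.2 applies if $T<c\min\{1,dr^2\}/e$. ∎

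### A.5 Proof of Theorem 4.4

Index the coordinates by $0,1,\dots,k$, where $k=d-1$, and let $s=11\sqrt{e/k}$. Since $e\le cr^2$, we may assume that $s\le r/16$ and $s\sqrt k\le1/8$.

*Step 1: the instances.* Let $\tau=r/8$ and $\Theta=B(0,1/4)$. For $\|\xi\|\le1/4$, define
$$\mathcal K=\{\theta:\theta_0+\theta_i\le\tau\ \text{ for all }1\le i\le k\},\qquad \ell(\theta,\xi)=\tfrac12\|\theta-\xi\|^2+\tfrac12\operatorname{dist}(\theta,\mathcal K)^2 .$$
The gradient is $2\theta-\xi-\operatorname{proj}_{\mathcal K}\theta$. The loss is $1$-strongly convex and $2$-smooth. Because $0\in\mathcal K$, its gradient has norm at most $3/4$ on $\Theta$.

Let $\zeta_0,\dots,\zeta_k$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. A draw from $\mathcal D_r^\omega$ is
$$\xi=s\sum_{i=1}^k\omega_i\mathbf u_i+\frac1{16}\Big(\zeta_0\mathbf u_0+\frac1{\sqrt k}\sum_{i=1}^k\zeta_i\mathbf u_i\Big).$$
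It has norm at most $1/4$. Its mean lies in $\mathcal K$ and therefore equals $\theta_r^*$. The forget distribution of request $j$ is the point mass at $\mathbf u_j/4$.

The square root of the density of $\zeta_i$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So a shift of $\zeta_i$ by $h$ costs at most $\pi^2h^2/4$ in $H^2$. For one retain draw, this gives
$$H^2\le Ce\ \text{ for the shift }2s\mathbf u_j,\qquad H^2\le Ch^2\ \text{ for the shift }h\mathbf u_0.\tag{6}$$

Fix $j$ and two sign vectors $\omega^\pm$ that differ only at $j$, with $\omega^\pm_j=\pm1$. We bound the total variation between the two views.

*Step 2: the loss is quadratic near $\theta^*$.* Consider the region
$$G_j=\{\theta:\theta_0+\theta_j\ge\tau,\ \ \theta_0+\theta_i\le\tau\text{ for }1\le i\le k,\ i\ne j\}.$$
Projecting a point of $G_j$ onto the $j$-th halfspace does not increase $\theta_0$, so the other constraints remain satisfied. This projection is therefore the projection onto $\mathcal K$. On $G_j$,
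$$\nabla\ell(\theta,\xi)=\theta-\xi+\tfrac12(\theta_0+\theta_j-\tau)(\mathbf u_0+\mathbf u_j).\tag{7}$$

Let $m$ be the mean of the mixture, and let $\nu=m_j-\tau$. We have $m_0=0$, $|m_i|\le s$ for $i\ne j$, and $\nu\ge r/8-s\ge r/16$. The point $m-\frac\nu4(\mathbf u_0+\mathbf u_j)$ satisfies every inequality defining $G_j$ with slack at least $r/32$. By (7), it is stationary, so it equals $\theta^*$. It is the midpoint of $m$ and $\operatorname{proj}_{\mathcal K}m$, and thus lies in $\Theta$. Moreover, $B(\theta^*,r/48)\subset G_j$.

*Step 3: SGD stays in this region.* Write $\theta^t$ for the iterates, with $\theta^0=0$. We have $\theta^1=\xi_1$. For $t\ge2$, the unprojected update is
$$\Big(1-\frac2t\Big)\theta^{t-1}+\frac1t\operatorname{proj}_{\mathcal K}\theta^{t-1}+\frac1t\xi_t .$$
This is a convex combination of points of $\Theta$, so the projection onto $\Theta$ is never active.

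Let $D_t=\|\theta^t-\theta^*\|^2$. Strong convexity and the gradient bound give
$$\mathbb E[D_t\mid\xi_1,\dots,\xi_{t-1}]\le\Big(1-\frac2t\Big)D_{t-1}+\frac1{t^2}.$$
Since $D_1\le1/4$, induction gives $\mathbb ED_t\le1/t$. The same inequality shows that $(D_t+1/t)_{t\ge1}$ is a nonnegative supermartingale. Choose $t_0=\lceil10^6/r^2\rceil$. By the maximal inequality,
$$\mathbb P\big(\theta^t\notin G_j\text{ for some }t\ge t_0\big)\le\frac{2\cdot48^2}{t_0r^2}\le0.01.\tag{8}$$

If $N<2t_0$, reveal all training draws and their origins. By (6) and (F4), the squared total variation between the views is at most $C(t_0+T)e$. For $e\le cr^2$ and $T<c/e$, Lemma A.2 applies. From now on, assume that $N\ge2t_0$.

*Step 4: the weights of the draws.* Define $\Lambda(\xi_1,\dots,\xi_N)$ by running SGD for $t_0$ steps, and then continuing with the affine gradient (7) and no projection. The map $\Lambda$ does not depend on $\omega$. By (8), the stored model equals $\Lambda(\xi_1,\dots,\xi_N)$ with probability at least $0.99$, under either $\omega^+$ or $\omega^-$.

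The Hessian corresponding to (7) has eigenvalue $1$ along $\mathbf u_0-\mathbf u_j$ and eigenvalue $2$ along $\mathbf u_0+\mathbf u_j$. For $t>t_0$, the weights of $\xi_t$ in $\Lambda$ along these two directions are, respectively,
$$\frac1t\prod_{l=t+1}^N\Big(1-\frac1l\Big)=\frac1N,\qquad \frac1t\prod_{l=t+1}^N\Big(1-\frac2l\Big)=\frac{x_t}N,\qquad\text{where }x_t=\frac{t-1}{N-1}.\tag{9}$$

*Step 5: coordinate $0$ can imitate a change in coordinate $j$.* Condition on the origins of all training draws. Their law does not depend on $\omega$. Let $R$ be the set of retain times in $(t_0,N]$. Since $\mathbb E|R|\ge N/4$, Chebyshev's inequality gives $|R|\ge N/8$, except with probability at most $16/N\le0.01$. Assume that this bound holds.

Let $\bar x$ and $V$ be the mean and variance of $(x_t)_{t\in R}$. A set of $M$ distinct integers has variance at least $(M^2-1)/12$, so $V\ge c$. For $t\in R$, define
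$$h_t=-2s+\frac{4s\,\bar x\,(x_t-\bar x)}V .$$
Direct summation gives
$$\sum_{t\in R}h_t=-2s|R|,\qquad\sum_{t\in R}x_th_t=2s\sum_{t\in R}x_t,\qquad\sum_{t\in R}h_t^2\le CNs^2.\tag{10}$$

Changing $\omega^-$ to $\omega^+$ adds $2s\mathbf u_j$ to every retain draw. By (9) and the first two identities in (10), the following two operations have exactly the same effect on $\Lambda$:

- adding $2s\mathbf u_j$ to $\xi_t$ for every $t\in R$;
- adding $h_t\mathbf u_0$ to $\xi_t$ for every $t\in R$.

The conditional law of $\Lambda$ under $\omega^+$ can therefore be generated from draws under $\omega^-$. Shift the retain draws up to time $t_0$ by $2s\mathbf u_j$, and shift the later ones by $h_t\mathbf u_0$. These shifts are deterministic given the origins. By (6), (10) and (F4), the two conditional laws of $\Lambda$ are within total variation $C\sqrt{t_0e+Ns^2}$.

*Step 6: conclusion.* The forget draws are constant, and the $T$ fresh retain draws contribute at most $C\sqrt{Te}$. Add the exceptional event (8) for each of the two instances, and the exceptional event of Step 5. Since $s^2=121e/k$ and $k\ge d/2$, the two views, including the labels, are within total variation
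$$0.03+C\sqrt{\frac e{r^2}+\frac{Ne}d}+C\sqrt{Te}.$$
If $e\le cr^2$, $N<cd/e$ and $T<c/e$, this is at most $1/2$. Lemma A.2 completes the proof. ∎

### A.6 Proof of Corollary 4.5

The hypotheses imply that $e\le c/d$, $e\le cdr^2$ and $e\le r$. The lower bounds thus follow from Theorems 4.3 and 4.4.

For the upper bounds, take $T=\lceil\Gamma dr^2/e\rceil$. Then $4\le T\le N$. Proposition 4.2 covers SGD, and Theorem 4.1 covers the other two cases after rounding to a multiple of three. Its conditions on $N$ follow from $N\ge\Gamma/e$ and $e\le r$. Its second-order term satisfies $d/N^2\le de^2/\Gamma^2\le e/\Gamma^2$. A sufficiently large polynomial $\Gamma$ makes the total risk at most $e$. ∎
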